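\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MS}{\mathit{MS}}
\newcommand{\MA}{\mathit{MA}}

\title{A Telescoping Proof of the Generalized Policy Gradient Theorem\\ for Transformer-based Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the \textbf{Generalized Policy Gradient (GPG) Theorem} of Mao, Dong and Dou from a one-line identity and a telescoping sum. A single calculation covers arbitrary segmentations and all seven weights in the theorem. It needs no Bellman recursion, no baseline lemma and no earlier policy gradient theorem. It also determines exactly which other weights may be used.
\end{abstract}

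\section{Introduction}
Policy gradient methods for Large Language Models (LLMs) assign credit to tokens, to whole responses, or to segments in between. The GPG Theorem of Mao, Dong and Dou \cite{gpg} states that the policy gradient formula holds when the actions are segments of any length. Their derivation treats the total reward in detail. For the other six weights, it appeals to an analogy with the token-level theory. The usual way to supply that step takes two further arguments: one to remove past rewards and baselines, and one to replace returns by value functions \cite{gae,spinup}.

This leads to our question: \textbf{Can one identity do the work of all these arguments?}

It can. The probability of a segment is a ratio of two prefix probabilities, and each prefix probability is a sum over trajectories. Differentiating that sum shows that a weight matters only through the change in its conditional mean when the segment is revealed. All seven weights change by the same amount, and these changes telescope to the centered total reward. The identity behind this is known in statistics as Fisher's identity \cite{fisher,louis}, and we prove it where it is used. The derivation is in Section~\ref{sec:derivation}, and Section~\ref{sec:related} compares it with earlier proofs.

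\section{Preliminary}
A prompt $s_1$ is drawn from a fixed distribution $\mu$ on a finite set. The policy draws tokens $a_t\sim\pi_\theta(\cdot\mid s_t)$ from a finite vocabulary, with $s_{t+1}=[s_t,a_t]$, until it emits an end token or reaches the horizon $H$. It is differentiable in $\theta$, which ranges over an open subset of $\mathbb{R}^d$. The reward $r_t$ is a function of $(s_t,a_t)$. A trajectory $\tau$ has probability $P(\tau)=P(\tau;\theta)$ and total reward $R(\tau)=\sum_t r_t$. The objective is
\[
J(\theta)=\E[R]=\sum_\tau P(\tau)R(\tau).
\]

We work at one value of $\theta$ and write $\nabla$ for $\nabla_\theta$. If $P(\tau)=0$ there, then $P(\tau)$ is at a minimum, so $\nabla P(\tau)=0$ as well. We therefore omit such trajectories from all sums.

\section{Generalized Policy Gradient Theorem}
\subsection{Transformer-based Policy}\label{sec:policy}
A \textbf{segmentation} is any fixed rule that cuts each output into consecutive nonempty \textbf{macro actions} $\MA_1,\dots,\MA_K$. The cuts and their number may depend on $\tau$. We append empty macro actions until there are exactly $H$. As in \cite{gpg}, the \textbf{macro states} are the tuples
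\[
\MS_1=s_1,\qquad \MS_{T+1}=\langle \MS_T,\MA_T\rangle .
\]
Thus $\MS_{T+1}$ determines $\MS_T$, and $\MS_{H+1}$ determines $\tau$. The probability of a value $m$ of $\MS_T$, and the conditional probability of a macro action, are
\begin{equation}\label{eq:def}
P(m)=\sum_{\tau:\,\MS_T=m}P(\tau),
\qquad
\pi_\theta(\MA_T\mid \MS_T)=\frac{P(\MS_{T+1})}{P(\MS_T)} .
\end{equation}
For $T>K$ this ratio is identically $1$.

In \cite{gpg}, $\pi_\theta(\MA_T\mid\MS_T)$ is evaluated as the \textbf{token product}, the product of $\pi_\theta(a_t\mid s_t)$ over the segment. The two expressions are related as follows.
\begin{itemize}
\item Call a segmentation \textbf{online} if $s_1,a_1,\dots,a_t$ determine whether there is a cut after $a_t$. A trajectory then passes through $m$ exactly when it begins with the tokens of $m$. So the ratio in \eqref{eq:def} equals the token product.
\item For any segmentation, both expressions multiply over $T$ to $P(\tau)/\mu(s_1)$. So they give the same sum $\sum_T\nabla\log\pi_\theta(\MA_T\mid\MS_T)$.
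\end{itemize}

\subsection{Macro-level Weights}
For a function $X$ of the trajectory, write $\E_TX=\E[X\mid\MS_T]$, which is again a function of the trajectory. Let $C_T$ be the reward collected before $\MA_T$; it is a function of $\MS_T$. The state value is $V_T=\E_T(R-C_T)$. The seven choices of the weight $\Phi_T$ in \cite{gpg} are:
\begin{enumerate}
\item the total reward $R$;
\item the reward-to-go $R-C_T$;
\item the baselined reward-to-go $R-C_T-b(\MS_T)$, for any function $b$;
\item the action value $Q_T=\E_{T+1}(R-C_T)$;
\item the advantage $Q_T-V_T$;
\item the temporal-difference residual $\delta_T=(C_{T+1}-C_T)+V_{T+1}-V_T$, which simplifies to $\E_{T+1}R-\E_TR$;
\item the generalized advantage estimator $\sum_{U=T}^{H}(\gamma\lambda)^{U-T}\delta_U$.
\end{enumerate}
The residual is undiscounted, as are the residual and the objective in \cite{gpg}. A discount inside $\delta_T$ makes the formula false even for single tokens (Section~\ref{sec:advantage}).

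\subsection{Derivation of the GPG Theorem}\label{sec:derivation}
\begin{theorem}[GPG Theorem]\label{thm:gpg}
For every segmentation and each of the seven weights,
\begin{equation}\label{eq:gpg}
\nabla J(\theta)=\E\Big[\sum_{T=1}^{K}\nabla\log\pi_\theta(\MA_T\mid\MS_T)\,\Phi_T\Big].
\end{equation}
\end{theorem}

By Section~\ref{sec:policy}, the same formula holds with token products for all seven weights if the segmentation is online, and for the total reward under every segmentation. In the remaining cases the token-product formula is false in general (Section~\ref{sec:segmentation}).

\begin{proof}
We start from the right-hand side and insert the ratio \eqref{eq:def}:
\begin{align}
&\sum_{T=1}^{H}\E\big[\Phi_T\,\nabla\log P(\MS_{T+1})-\Phi_T\,\nabla\log P(\MS_T)\big]\notag\\
&\qquad=\sum_\tau\nabla P(\tau)\sum_{T=1}^{H}\big(\E_{T+1}\Phi_T-\E_T\Phi_T\big)\label{eq:one}\\
&\qquad=\sum_\tau\nabla P(\tau)\sum_{T=1}^{H}\big(\E_{T+1}R-\E_TR\big)\label{eq:two}\\
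&\qquad=\sum_\tau\nabla P(\tau)\,R(\tau)=\nabla J(\theta).\label{eq:three}
\end{align}
Each line is justified below.

\medskip
1. Equation \eqref{eq:one} applies the following identity to both terms. For any function $X$ of the trajectory and any $1\le T\le H+1$,
\begin{equation}\label{eq:fisher}
\E\big[X\,\nabla\log P(\MS_T)\big]
=\sum_m\nabla P(m)\,\E[X\mid\MS_T=m]
=\sum_\tau\nabla P(\tau)\,\E_TX .
\end{equation}
The first equality groups trajectories by $\MS_T$ and cancels $P(m)$. The second expands $P(m)$ as the sum in \eqref{eq:def}.

\medskip
2. Equation \eqref{eq:two} says that $D_T\Phi_T=D_TR$, where $D_T=\E_{T+1}-\E_T$. The linear map $D_T$ sends functions of $\MS_T$ to zero, and $D_T\E_UR=D_TR$ for $U>T$ by the tower property. Up to adding a function of $\MS_T$, weights 1--3 equal $R$ and weights 4--6 equal $\E_{T+1}R$, so the claim holds for them. Weight 7 adds to $\delta_T$ multiples of $\delta_U$ with $U>T$, and $D_T\delta_U=D_TR-D_TR=0$.

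\medskip
3. For Equation \eqref{eq:three}, the inner sum telescopes to $R-\E_1R$. The term $\E_1R$ contributes zero by \eqref{eq:fisher} with $T=1$, because $P(\MS_1)=\mu(s_1)$ does not depend on $\theta$.
\end{proof}

\subsection{Relation with Existing Methods}
(1) \textbf{Token-Level Policy Gradient.} Cutting after every token is an online segmentation. It gives the classical Policy Gradient Theorem \cite{sutton} for autoregressive policies, in all seven forms.

(2) \textbf{Sequence-Level Policy Gradient.} Taking $K=1$ and weight 3 gives REINFORCE with a baseline \cite{williams}. GRPO \cite{grpo} builds on this estimator. Its clipping and normalizations are further modifications and are not part of \eqref{eq:gpg}.

\section{Practical Scope of the GPG Theorem}
This section is not needed for the proof. It shows which segmentations and weights an implementation can use. Both counterexamples use two independent tokens $a_1,a_2\in\{0,1\}$, each equal to $1$ with probability $\theta\in(0,1)$. Their scores $u_t=\nabla\log\pi_\theta(a_t\mid s_t)$ satisfy $\E[u_t]=0$ and $\E[a_tu_t]=1$.

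\subsection{Macro-action Segmentation}\label{sec:segmentation}
The three use cases in \cite{gpg} can all be run online: cut after a tag, after a paragraph break, or when the predictive entropy exceeds a threshold. An entropy rule depends on the policy, and we freeze it at the current $\theta$. This loses nothing, since $J$ does not involve the segmentation.

If the rule looks ahead, token products can give the wrong gradient. Take $r_1=a_1$ and $r_2=0$, so that $\nabla J=1$. Cut between the two tokens only when the output is $11$. With $b=0$, weights 2--7 all have $\Phi_2=0$ and $\Phi_1=a_1-c$, where $c=0$ for weights 2--4 and $c=\theta$ for weights 5--7. With token products, the right-hand side of \eqref{eq:gpg} becomes
\[
\E\big[(a_1-c)\big(u_1+(1-a_1a_2)u_2\big)\big]=1-(1-c)\theta\neq1 .
\]
The cause is that the first macro action is the single token $1$ with probability $\theta^2$, whereas its token product is $\theta$.

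\subsection{Advantage Estimation}\label{sec:advantage}
Schulman et al.\ \cite{gae} also allow the discounted residual $r_t+\gamma V(s_{t+1})-V(s_t)$, and note that $\gamma<1$ introduces bias. For an example, take $r_1=0$ and $r_2=a_1$, and cut after every token. The first residual is $\gamma a_1$ minus a constant, and the second is zero. The estimator then has mean $\gamma$ for every $\lambda$, while $\nabla J=1$.

More generally, the one property of the weights that our proof uses is also necessary.

\begin{proposition}
Fix a policy, a segmentation and arbitrary functions $\Phi_1,\dots,\Phi_H$ of the trajectory. Equation \eqref{eq:gpg} holds at this policy for every differentiable family of policies through it if and only if $D_T\Phi_T=D_TR$ almost surely for all $T$.
\end{proposition}

\begin{proof}
Let $Z=\sum_TD_T(\Phi_T-R)$. Steps 1 and 3 above apply to any weights. They show that the right-hand side of \eqref{eq:gpg} minus the left-hand side is $\sum_\tau\nabla P(\tau)Z(\tau)$. This gives sufficiency.

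For necessity, note that $\E_1Z=0$. For small $|\varepsilon|$, therefore, $P(\tau)(1+\varepsilon Z(\tau))$ is a distribution with the same support and the same prompt law as $P$. Its next-token conditionals form a differentiable family of policies, where we keep the original policy at unreachable prefixes. For this family the difference above, at $\varepsilon=0$, is $\E[Z^2]$. Hence $Z=0$. The tower property gives $D_TD_T=D_T$ and $D_TD_U=0$ for $U\ne T$, so $D_T(\Phi_T-R)=D_TZ=0$.
\end{proof}

\section{Related Work}\label{sec:related}
\subsection{Policy Gradient in Reinforcement Learning}
The likelihood-ratio proof goes back to Williams \cite{williams}. Sutton et al.\ \cite{sutton} obtain the action-value form by differentiating and unrolling the Bellman equation. The advantage form also follows from the performance difference lemma \cite{kakade}, which is itself proved by telescoping values. The list of weights comes from Schulman et al.\ \cite{gae}. Their Proposition~1 already unifies the weights through a sufficient condition, of which our condition $D_T\Phi_T=D_TR$ is essentially the macro-level form. Siboni \cite{siboni} reaches the reward-to-go form without cancelling past rewards, by factorizing the law of each prefix and exchanging a double sum.

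\subsection{Policy Gradient in LLM Optimization}
The GPG Theorem appears in the ARPO paper \cite{arpo} and is developed in \cite{gpg}. The closest argument to ours that we know in this literature is that of Bai et al.\ \cite[Appendix A.3]{bai}. They identify temporal-difference residuals with the increments of the martingale $\E_tR$. They then insert this decomposition into the score formula and cancel past and future increments. Differences of predicted returns were used earlier for reward redistribution in RUDDER \cite{rudder}. Zhao et al.\ \cite{zhao} observe, for truncated feedback, that a boundary chosen from the complete rollout can shift the mean of a gradient estimator. The example in Section~\ref{sec:segmentation} shows the same effect for segmentations.

\subsection{Scores in Statistics}
Equation \eqref{eq:fisher} says that the score of a statistic is the conditional mean of the full score \cite{fisher,louis}. The maps $D_T$ are the projections used to decompose scores in semiparametric theory \cite[Chapter 4]{tsiatis}. Neither tool is new here.

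\subsection{Our Contribution}
Apart from checking the list of weights, the shortest complete route previously known to us, which is \cite{gpg} completed as in \cite{gae,spinup}, makes three separate arguments about the score:
\begin{itemize}
\item[(a)] It proves the total-reward formula by factorizing the trajectory probability and splitting its score.
\item[(b)] It shows that each action's score has conditional mean zero, in order to remove past rewards and baselines.
\item[(c)] It moves the score through a conditional expectation, in order to replace returns by values.
\end{itemize}
The Bellman, performance-difference and prefix proofs replace (a) by a derivation of a different first form. They still need (b) and (c) to reach the whole list. The martingale proof starts from (a) and uses (b) and (c) for its two cancellations.

Our proof replaces all three by the single line \eqref{eq:fisher}, followed by a telescoping sum. No form of the theorem has to be proved first and converted into the others. The token factorization serves only to match our notation with that of \cite{gpg}. For this reason, random lengths and look-ahead cuts need no additional argument in the derivation. The earlier proofs are already short, so the saving lies in the number of separate arguments more than in the number of lines.

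\section{Conclusion}
A weight enters the GPG formula only through the increment $\E_{T+1}\Phi_T-\E_T\Phi_T$. The seven standard weights share this increment with the total reward, and summing the increments proves the theorem for every segmentation.

\end{document}
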